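\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Cov}{Cov}

\title{On Nearly Fair Knockout Tournaments and Negative Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the scores in a tournament are negatively dependent, many inequalities for independent variables apply to them. For a knockout tournament with $2^\ell$ players and a random draw, the scores are known to be \textit{negatively associated} if all matches are fair. In this note we determine, up to a constant factor, how much unfairness this result can bear. We prove that the scores remain negatively associated whenever all winning probabilities are within $\min\{1/1000,\,1/(50\ell)\}$ of $1/2$. We also show by an example that, for $\ell\ge3$, any deviation larger than $1/(2(\ell-1))$ can destroy even \textit{pairwise negative quadrant dependence}. For the latter property the exact threshold is asymptotic to $\log(3/2)/(2\ell)$. With a non-random draw and at least four players, no deviation at all is tolerated. The proof of negative association uses a new covariance inequality for random sets obtained by successive, nearly uniform deletions.
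\end{abstract}

\section{Introduction}\label{sec:int}

\subsection{Knockout tournaments}
A knockout tournament among $n=2^\ell$ players has $\ell$ rounds. The \textit{draw} places the players at the leaves of a complete binary tree, and at each inner node the winners of the two subtrees meet. If $i$ and $j$ meet in round $k$, then $i$ wins with probability $p^{(k)}_{ij}=1-p^{(k)}_{ji}$, independently of the other matches. The score $S_i$ is the number of matches that $i$ wins, and $\bS=(S_1,\ldots,S_n)$.

The draw is \textit{random} if all placements are equally likely. Equivalently, the survivors are paired uniformly at random before each round. Draws are random unless stated otherwise. A match is \textit{fair} if each side wins it with probability $1/2$.

\subsection{Three notions of negative dependence}
Monotonicity is always meant in the weak, coordinatewise sense, and logarithms are natural.

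\begin{definition}[\cite{JP}]
The vector $\bS$ is \textit{negatively associated} (NA) if $\Cov(f(\bS),g(\bS))\le0$ for all increasing functions $f$ and $g$ that depend on disjoint sets of coordinates.
\end{definition}

\begin{definition}[\cite{JP,Leh}]
The vector $\bS$ is \textit{negatively orthant dependent} (NOD) if, for all real $s_1,\ldots,s_n$,
\[
P\Big(\bigcap_i\{S_i\le s_i\}\Big)\le\prod_iP(S_i\le s_i)\quad\text{and}\quad
P\Big(\bigcap_i\{S_i> s_i\}\Big)\le\prod_iP(S_i> s_i).
\]
It is \textit{pairwise negatively quadrant dependent} (NQD) if $(S_i,S_j)$ is NOD for all $i\ne j$.
\end{definition}

NA implies NOD, and NOD implies NQD.

\subsection{Motivation}
\subsubsection{Fair matches}
NA is preserved by increasing functions of disjoint groups of variables \cite{JP}, and it yields Chernoff--Hoeffding bounds \cite{DR}. It therefore gives control of quantities such as the total prize money won by the players of one country.

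Malinovsky and Rinott \cite{MR} proved that round-robin scores are NA whatever the strengths of the players. For a knockout tournament with a random draw they proved NA when all matches are fair. In that case $\bS$ is a uniform permutation of a fixed vector, and a theorem of \cite{JP} applies. For fair matches and a non-random draw they obtained NOD. Su, Zou and Hu \cite{SZH} strengthened this to NA, correcting an example in \cite{MR}. For fair matches and a random draw they also proved \textit{negative regression}: the conditional law of any group of scores decreases stochastically in the values of any disjoint group.

\subsubsection{Unequal strengths}
Both \cite{MR} and \cite{SZH} show that fairness cannot simply be dropped. Their examples have four players, and matches whose results are certain or almost certain. This leaves open the whole range between fair and almost certain matches. We know of no earlier result giving NA for the scores of a randomly drawn knockout tournament in this range. Unequal players have been studied from another angle, that of the chance of winning the title; see \cite{ACKPR} for random draws, and \cite{CIT} for the effect of small errors in the winning probabilities under a given draw.

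\subsection{Nearly fair tournaments}\label{sec:res}
We say that round $k$ has \textit{bias at most} $\eps_k$ if $|p^{(k)}_{ij}-1/2|\le\eps_k$ for all $i\ne j$. Nothing else, such as a ranking of the players, is assumed. Let $\eps_{\rm NA}(\ell)$ be the supremum of those $\eps\le1/2$ for which $\bS$ is NA in every tournament with $\ell$ rounds, a random draw, and bias at most $\eps$ in each round. Define $\eps_{\rm NOD}(\ell)$ and $\eps_{\rm NQD}(\ell)$ similarly. We shall prove that, for $\ell\ge2$,
\begin{equation}\label{eq:main}
\min\Big\{\frac1{1000},\frac1{50\ell}\Big\}\le\eps_{\rm NA}(\ell)\le\eps_{\rm NOD}(\ell)\le\eps_{\rm NQD}(\ell)\le\frac1{2(\ell-1)},
\end{equation}
and that
\begin{equation}\label{eq:sharp}
\lim_{\ell\to\infty}\ell\,\eps_{\rm NQD}(\ell)=\tfrac12\log\tfrac32=0.2027\ldots.
\end{equation}
Thus the random-draw result of \cite{MR} extends to biases of order $1/\log n$, and not beyond this order even if its conclusion is weakened to NQD. In our examples the probabilities do not depend on the round, so \eqref{eq:main} and \eqref{eq:sharp} also hold if such dependence is excluded. We do not determine the exact constants for NA and NOD.

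The order $1/\log n$ has a simple explanation. A first-round win by player 1 takes up a place in the second round, which lowers player 2's chance of the title by a fraction of order $1/n$. But player 1 may be a convenient opponent for player 2. Each later round then gives back a fraction of order $\eps/n$, and there are $\ell-1$ later rounds.

The main work is the lower bound in \eqref{eq:main}, which is proved in Section~\ref{sec:NA}. It is not a continuity statement: a bias of order $1/\log n$ can change the probability of a score vector by a factor exponential in $n/\log n$. Nor can it be deduced from negative regression, which one slightly unfair pair of players already destroys (Proposition~\ref{prop:zero}). Section~\ref{sec:lim} contains the upper bound in \eqref{eq:main}, the proof of \eqref{eq:sharp}, and the case of a non-random draw.

\section{Negative association and nearly fair tournaments}\label{sec:NA}
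Suppose that $f$ is increasing and ignores the scores of the players in a set $J$. If matches are fair, then the best player to eliminate in the first round, from the point of view of $f$, is a member of $J$. If they are not, it may be better to eliminate a more dangerous opponent. We show that a member of $J$ is still nearly the best choice, and that this suffices for NA.

\subsection{A covariance inequality for successive deletions}
Let $W$ be a set of $2m$ elements, and write $R-y$ for $R\setminus\{y\}$. For each $R\subseteq W$ with $|R|>m$ let $q_R$ be a probability distribution on $R$. Starting from $W$, repeatedly delete from the current set $R$ an element drawn from $q_R$, until a set $X$ of size $m$ remains.

Extend any function $F$ on the sets of size $m$ to larger sets by $F(R)=\sum_{y\in R}q_R(y)F(R-y)$. For $|R|>m$ put
\[
u_R(y)=\max_{x\in R}F(R-x)-F(R-y)\ge0,\qquad \bar u_R=\sum_{y\in R}q_R(y)u_R(y).
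\]
Let $\eta_s=\frac15(s/m)^{5/4}$, so that $1/5\le\eta_s<1/2$ for $m\le s\le 2m$. We say that $F$ \textit{disfavours} $J\subseteq W$ at $R$ if
\[
u_R(j)\le\eta_{|R|}\,\bar u_R\quad\text{for all }j\in J\cap R .
\]

\begin{theorem}\label{th:del}
Assume that for every $R$ of size $s\ge m+2$ and all distinct $j,x,y\in R$,
\begin{itemize}
\item[\rm(i)] $q_{R-j}(y)\le\big(s/(s-1)\big)^{5/4}q_R(y)$, and
\item[\rm(ii)] $|q_{R-j}(y)-q_{R-x}(y)|\le\frac16\,q_{R-j}(x)\,q_{R-x}(y)$.
\end{itemize}
If $F$ disfavours $J$ at all sets of size $m+1$, then it does so at all larger sets. If in addition $G$ disfavours $W\setminus J$ at all sets of size $m+1$, then $\Cov(F(X),G(X))\le0$.
\end{theorem}

Splitting a covariance by revealing one element at a time is a familiar route to NA; see Feder and Mihail \cite{FM}. Here the functions need not be monotone or depend on disjoint coordinates.

\begin{proof}
We use induction on $s=|R|\ge m+2$. Fix $j\in J\cap R$ and put $\kappa=\eta_{s-1}/(1-\eta_{s-1})\ge1/4$. For $y\in R-j$ let
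\[
\beta_y=F(R-y-j)-F(R-y)=\bar u_{R-y}-u_{R-y}(j).
\]
The induction hypothesis says that $0\le u_{R-y}(j)\le\kappa\beta_y$.

Let $x$ maximize $F(R-x)$. We may assume that $x\ne j$, since otherwise $u_R(j)=0$. Put $V=R-j-x$. Expanding $F(V)-F(R-j)$ and $F(V)-F(R-x)$ by one deletion and subtracting, we get
\begin{align*}
u_R(j)={}&\sum_{y\in V}q_{R-j}(y)\,[F(R-y-x)-F(R-y-j)]\\
&+\sum_{y\in V}\big(q_{R-j}(y)-q_{R-x}(y)\big)\,[F(V)-F(R-x-y)].
\end{align*}
The first bracket is at most $u_{R-y}(j)\le\kappa\beta_y$. The second bracket, as a function of $y\in R-x$, has mean $\beta_x$ under $q_{R-x}$ and is at least $-u_{R-x}(j)\ge-\kappa\beta_x$. Its mean absolute value is therefore at most $(1+2\kappa)\beta_x\le6\kappa\beta_x$. By (ii), the second sum is at most $\kappa\,q_{R-j}(x)\beta_x$. Hence
\[
u_R(j)\le\kappa\sum_{y\in R-j}q_{R-j}(y)\beta_y
=\kappa\Big[\sum_{y\in R-j}q_{R-j}(y)u_R(y)-u_R(j)\Big],
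\]
where we used $\sum_yq_{R-j}(y)F(R-j-y)=F(R-j)$. Since $\kappa/(1+\kappa)=\eta_{s-1}$, assumption (i) gives
\[
u_R(j)\le\eta_{s-1}\sum_{y\in R-j}q_{R-j}(y)u_R(y)\le\eta_s\bar u_R .
\]
This proves the first assertion.

Define $v_R$ and $\bar v_R$ from $G$ as $u_R$ and $\bar u_R$ were defined from $F$. For every $R$ with $|R|>m$ we now have $u_R\le\bar u_R/2$ on $R\cap J$ and $v_R\le\bar v_R/2$ on $R\setminus J$. As both functions are nonnegative,
\[
\sum_{y\in R}q_R(y)u_R(y)v_R(y)\le\frac{\bar u_R}2\sum_{y\in R\cap J}q_R(y)v_R(y)+\frac{\bar v_R}2\sum_{y\in R\setminus J}q_R(y)u_R(y)\le\bar u_R\bar v_R .
\]
Thus $F(R-y)$ and $G(R-y)$ have nonpositive covariance when $y$ is drawn from $q_R$. Along the deletion process $F$ and $G$ are martingales, so $\Cov(F(X),G(X))$ is the sum of the expectations of these one-step covariances.
\end{proof}

\subsection{The first round}
For the rest of Section~\ref{sec:NA} we assume that
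\begin{equation}\label{eq:bias}
\eps_k\le\frac1{1000}\quad\text{for all }k,\qquad\sum_{k=1}^\ell\eps_k\le\frac1{50}.
\end{equation}
Put $a_k=1/2-\eps_k$, $b_k=1/2+\eps_k$ and $\lambda_k=b_k/a_k$, and fix the constants
\[
\lambda=1.0041,\qquad\Lambda=1.0833,\qquad\gamma=2\lambda^3\Lambda^2(\Lambda-1).
\]
From $\log\lambda_k\le4\eps_k/(1-4\eps_k^2)$ and direct computation,
\begin{equation}\label{eq:const}
\lambda_k\le\lambda,\qquad\lambda_1\cdots\lambda_\ell\le\Lambda,\qquad\lambda^2\gamma<1/5.
\end{equation}

To apply Theorem~\ref{th:del} to the first round we need an estimate for permanents. All matrices below are square, with entries in $[a_1,\lambda a_1]$. A \textit{line} is a row or a column. If $A$ and $B$ agree outside a line $L$, we call $(A,B)$ an \textit{$L$-pair} and put $\rho(A,B)=\per A/\per B$. Each term of a permanent contains one entry of $L$, so $1/\lambda\le\rho(A,B)\le\lambda$. For a position $e$, let $A^e$ be $A$ with the row and column of $e$ deleted. Induction on matrices that differ in one line is also the method of Barvinok's work on zeros of permanents \cite{Bar}.

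\begin{lemma}\label{le:per}
Let $(A,B)$ be an $L$-pair of order $t$.
\begin{itemize}
\item[\rm(a)] If $(A',B')$ is an $L$-pair, and $A'=A$ and $B'=B$ outside a line $L'\neq L$, then
\[|\log\rho(A,B)-\log\rho(A',B')|\le3(\lambda-1)/t.\]
\item[\rm(b)] If the position $e$ is not in $L$, then
\[|\log\rho(A,B)-\log\rho(A^e,B^e)|\le3(\lambda-1)/(t-1).\]
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) by induction on $t$. For $t=1$ the left side is at most $2\log\lambda$. For $t\ge2$, expansion along $L'$ gives $\rho:=\rho(A,B)=\sum_{e\in L'}w_er_e$, where
\[
w_e=\frac{B_e\per B^e}{\per B},\qquad r_e=\frac{A_e\per A^e}{B_e\per B^e}.
\]
Similarly $\rho':=\rho(A',B')=\sum_{e\in L'}w'_er'_e$. Both sets of weights sum to 1. Also $w_e\le\lambda^2/t$, $|w'_e-w_e|\le(\lambda^2-1)w_e$, and $r_e,r'_e\in[1/\lambda,\lambda]$.

At most one position $e_0$ of $L'$ lies in $L$. For all the others, $r_e=r'_e=\rho(A^e,B^e)$. Any two of these pairs $(A^e,B^e)$ agree, after reordering, outside one line different from $L$. By induction, if $r$ is one of these values $r_e$, then all of them are within $3\lambda(\lambda-1)/(t-1)$ of $r$. Now
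\[
\rho-\rho'=\sum_{e\in L'}(w_e-w'_e)(r'_e-r)+w_{e_0}(r_{e_0}-r'_{e_0}),
\]
with the last term absent if there is no $e_0$. Hence
\[
|\rho-\rho'|\le(\lambda^2-1)\frac{3\lambda(\lambda-1)}{t-1}+\frac{\lambda^4}{t}\Big(\lambda-\frac1\lambda\Big),
\]
and so
\[
|\log\rho-\log\rho'|\le\lambda|\rho-\rho'|\le\big[6\lambda^2(\lambda^2-1)+\lambda^4(\lambda+1)\big]\frac{\lambda-1}t\le\frac{3(\lambda-1)}t .
\]

For (b), expand along the line through $e$ parallel to $L$. This expresses $\rho(A,B)$ as an average of numbers $\rho(A^{e'},B^{e'})$, one of which is $\rho(A^e,B^e)$. By (a), their logarithms differ by at most $3(\lambda-1)/(t-1)$.
\end{proof}

Now let $W$ be the set of players, $m=n/2$, and $X$ the set of first-round winners. Delete the first-round losers from $W$ in a uniformly random order.

\begin{lemma}\label{le:first}
This is a deletion process satisfying {\rm(i)} and {\rm(ii)} of Theorem~\ref{th:del}. Moreover, $q_R(y)\le\lambda^2q_R(y')$ for all $y,y'\in R$.
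\end{lemma}

\begin{proof}
Let $Z(R)=P(X\subseteq R)$. Given that the deletions so far have left a set $R$ of size $s>m$, the next one removes $y$ with probability
\[
q_R(y)=\frac{Z(R-y)}{(s-m)Z(R)} .
\]
The event $X\subseteq R$ occurs when the players outside $R$ are paired with distinct members of $R$ and lose. Hence, up to a factor depending only on $s$ and $m$, $Z(R)$ is the permanent of the following $s\times s$ matrix $M_R$. Its columns are indexed by $R$. It has the row $(p^{(1)}_{wz})_{w\in R}$ for each $z\notin R$, and $2(s-m)$ \textit{dummy} rows with all entries $1/2$.

Thus $q_R(y)/q_R(y')=\per A/\per B$, where $A=M_{R-y}$ and $B=M_{R-y'}$. Suitably ordered, $A$ and $B$ agree outside one special row and one special column. Let $C$ have the special row of $A$ and the other rows of $B$. Then each of the pairs $(A,C)$ and $(C,B)$ differs in one line, which gives $q_R(y)\le\lambda^2q_R(y')$.

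Let $s\ge m+2$, which forces $s\ge4$, and let $j\in R$ differ from $y$ and $y'$. We pass from $A$ and $B$ to $M_{R-j-y}$ and $M_{R-j-y'}$ in two steps. First replace a dummy row by the row of player $j$, keeping the entry $1/2$ in column $j$. Then delete another dummy row and column $j$. After each step define $C$ as before. Applying Lemma~\ref{le:per}(a) and then (b) to each of the two pairs, we obtain
\[
\Big|\log\frac{q_{R-j}(y)}{q_R(y)}-\log\frac{q_{R-j}(y')}{q_R(y')}\Big|\le\frac{6(\lambda-1)}{s-1}+\frac{6(\lambda-1)}{s-2}\le\frac{15(\lambda-1)}{s-1}.
\]
The average of $q_{R-j}(y)/q_R(y)$ over $y\in R-j$, with weights proportional to $q_R(y)$, is
\begin{equation}\label{eq:qj}
\frac1{1-q_R(j)}\in\Big[1+\frac{\lambda^{-2}}{s-1},\,1+\frac{\lambda^{2}}{s-1}\Big].
\end{equation}
The inclusion uses only $q_R(y)\le\lambda^2q_R(y')$, so it holds for $s=m+1$ as well. It follows that
\[
\Big|\log\frac{q_{R-j}(y)}{q_R(y)}-\log\frac s{s-1}\Big|\le\frac{15(\lambda-1)+\lambda^2-1}{s-1}\le\frac{0.07}{s-1}.
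\]
This gives (i), because $0.07/(s-1)\le1/(4s)\le\frac14\log(s/(s-1))$. Applied to both $j$ and $x$, it also gives
\[
\Big|\frac{q_{R-j}(y)}{q_{R-x}(y)}-1\Big|\le e^{0.14/(s-1)}-1\le\frac{0.15}{s-1}\le\frac{\lambda^{-2}}{6(s-1)}\le\frac{q_{R-j}(x)}6,
\]
which is (ii).
\end{proof}

\subsection{The later rounds}
A \textit{profile} of player $x$ is a choice of the probabilities $p^{(k)}_{xy}\in[a_k,b_k]$ for all rounds $k$ and opponents $y$. Write $\bs^{y\to t}$ for the vector $\bs$ with coordinate $y$ replaced by $t$.

A player affects a function of the scores directly, through the player's own score, and indirectly, as an opponent of the others. The next lemma shows that the indirect effect of any one player is a small fraction of the average direct effect.

\begin{lemma}\label{le:infl}
Assume \eqref{eq:bias}, let $f$ be increasing, and put
\[
d_y=E[f(\bS)-f(\bS^{y\to0})],\qquad d=\frac1n\sum_yd_y .
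\]
Let $E'$ denote expectation after the profile of one player $x$ is replaced by any other profile. Then
\[
|E'f(\bS^{x\to0})-Ef(\bS^{x\to0})|\le\gamma d .
\]
\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. Put $g(\bs)=f(\bs^{x\to0})$ and, for $1\le k\le\ell$,
\[
T_k=\sum_{y\ne x}E\big[g(\bS)-g(\bS^{y\to k-1});\ y\text{ beats }x\text{ in round }k\big].
\]
We show that the left side is at most $(\Lambda-1)\max_kT_k$, and then that $T_k\le2\lambda^3\Lambda^2d$.

\smallskip
\textit{Step 1.} On the event $S_x\ge k$, consider the conditional expectation of $g(\bS)$ given the pairings and results of the first $k$ rounds. Let $\omega_k$ be the difference between its largest and smallest values over all profiles of $x$. Then $\omega_\ell=0$, and we must bound $\omega_0$.

Suppose that $x$ has won $k-1$ rounds. Condition further on the pairing in round $k$, in which $x$ meets $y$, say, and on the results of the other matches of that round. The law of these data does not involve the profile of $x$. Let $H$ be the conditional expectation of $g(\bS)$ if $y$ wins, and let $H-v$ be its value if $x$ wins. Before this match the conditional expectation is $H-pv$, where $p=p^{(k)}_{xy}$.

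As the profile varies, $H$ is constant and $v$ stays in an interval $[v_0,v_0+\omega_k]$, where $\omega_k$ is evaluated at the outcome in which $x$ wins. One possible profile copies the probabilities of $y$ in the later rounds. For that profile $v$ equals $D\ge0$, the conditional expectation of $g(\bS)-g(\bS^{y\to k-1})$ if $y$ wins. Thus $v_0\le D$ and $v_0+\omega_k\ge0$. For any two profiles, therefore,
\[
pv-p'v'\le b_k(v_0+\omega_k)-p'v_0\le b_k\omega_k+(b_k-a_k)D .
\]
Under the original profile, $b_k\le\lambda_kp^{(k)}_{xy}$ and $b_k-a_k\le(\lambda_k-1)p^{(k)}_{yx}$. Taking expectations gives
\[
E[\omega_{k-1};S_x\ge k-1]\le\lambda_kE[\omega_k;S_x\ge k]+(\lambda_k-1)T_k .
\]
Hence $\omega_0\le\sum_k\lambda_1\cdots\lambda_{k-1}(\lambda_k-1)T_k\le(\Lambda-1)\max_kT_k$.

\smallskip
\textit{Step 2.} A \textit{record} lists who beat whom in each round. Its probability is a constant times the product of the winning probabilities in its $n-1$ matches. Let $n_k=n/2^k$ be the number of winners, and also of losers, of round $k$. Exchanging the round-$k$ victims of two winners preserves $\bS$ and changes the probability of a record by a factor of at most $\lambda^2$. So $P(y\text{ beats }x\text{ in round }k\mid\bS)\le\lambda^2/n_k$, and
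\begin{equation}\label{eq:TU}
T_k\le\frac{\lambda^2}{n_k}U_k,\qquad U_k:=\sum_yE\big[g(\bS)-g(\bS^{y\to k-1});\ S_x=k-1,\ S_y\ge k\big].
\end{equation}
Since $g(\bs)=f(\bs)$ when $s_x=0$, we have $U_1\le nd$ and $T_1\le2\lambda^2d$.

For $k\ge2$ we bring in a third player $z$. Consider the following sums over triples $(\bs,y,z)$:
\begin{align*}
\Sigma_1&=\sum_{s_x=k-1,\ s_y\ge k,\ s_z=0}P(\bS=\bs)\,[g(\bs)-g(\bs^{y\to k-1})]=\frac n2\,U_k,\\
\Sigma_2&=\sum_{s_x=0,\ s_y\ge k,\ s_z=k-1}P(\bS=\bs)\,[g(\bs)-g(\bs^{y\to0})]\le n_k\,nd .
\end{align*}
Group the terms by the unordered pair $\{y,z\}$, the larger score $t\ge k$ in this pair, and the scores of the players other than $x,y,z$. Each group has two terms in each sum. Regard $g$ as a function of the two scores of the pair. The brackets in $\Sigma_1$ add up to
\[
g(t,0)+g(0,t)-g(k-1,0)-g(0,k-1),
\]
and those in $\Sigma_2$ add up to
\[
g(t,k-1)+g(k-1,t)-g(0,k-1)-g(k-1,0),
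\]
which is at least as large. All four brackets are nonnegative.

The four score vectors in a group arise from one another by permuting the names $x,y,z$. One of these three players has score 0. So the permutation changes at most three matches of a record in round 1, and at most two in each later round. By \eqref{eq:const}, the four probabilities are within a factor $\lambda\Lambda^2$ of each other. Thus $\Sigma_1\le\lambda\Lambda^2\Sigma_2$, whence $U_k\le2\lambda\Lambda^2n_kd$. Now \eqref{eq:TU} gives $T_k\le2\lambda^3\Lambda^2d$.
\end{proof}

\subsection{Negative association}
We can now prove our main result, which contains the lower bound in \eqref{eq:main}.

\begin{theorem}\label{th:NA}
Consider a knockout tournament with $n=2^\ell$ players and a random draw, in which round $k$ has bias at most $\eps_k$. If $\eps_k\le1/1000$ for all $k$ and $\sum_k\eps_k\le1/50$, then $S_1,\ldots,S_n$ are NA.
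\end{theorem}

\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. Let $f$ and $g$ be increasing, where $f$ ignores the scores in a set $J$ and $g$ ignores those outside $J$. Put $F(X)=E[f(\bS)\mid X]$ and $G(X)=E[g(\bS)\mid X]$. Given $X$, the later rounds form a tournament with a random draw that satisfies \eqref{eq:bias}. By induction $\Cov(f(\bS),g(\bS)\mid X)\le0$, and so
\[
\Cov(f(\bS),g(\bS))\le\Cov(F(X),G(X)).
\]
By Theorem~\ref{th:del}, Lemma~\ref{le:first} and the symmetry between $f$ and $g$, it suffices to show that $F$ disfavours $J$ at every set $R$ of size $m+1$.

Let $j\in J\cap R$ and $U=R-j$. Let $\bS'$ be the score vector of the tournament played on $U$ in rounds $2,\ldots,\ell$. Let $f_U(\bS')$ be the value of $f$ when each $i\in U$ has score $1+S'_i$ and all other players have score 0. Thus $F(U)=Ef_U(\bS')$. Define $d_y$, $y\in U$, and their average $d$ as in Lemma~\ref{le:infl}, for $f_U$ and this smaller tournament.

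For $y\in U$, the set $R-y$ is $U$ with $y$ replaced by $j$. Since $f$ ignores the score of $j$, this replacement amounts to giving $y$ the profile of $j$ and entering 0 as the total score of $y$. Entering 1 instead can only increase $f$. Hence, by Lemma~\ref{le:infl},
\[
F(R-y)\le E'f_U\big((\bS')^{y\to0}\big)\le Ef_U\big((\bS')^{y\to0}\big)+\gamma d=F(R-j)-d_y+\gamma d .
\]
It follows that $u_R(j)\le\gamma d$, and that $u_R(y)\ge u_R(j)+d_y-\gamma d$ for $y\in U$. Lemma~\ref{le:first} gives $q_R(y)\ge(1-q_R(j))/(\lambda^2m)$ for $y\in U$, and \eqref{eq:const} gives $\lambda^{-2}-\gamma\ge4\gamma$. Therefore
\[
\bar u_R\ge u_R(j)+(1-q_R(j))(\lambda^{-2}-\gamma)d\ge5(1-q_R(j))\,u_R(j).
\]
By \eqref{eq:qj}, $1/(1-q_R(j))\le1+\lambda^2/m\le(1+1/m)^{5/4}$. Thus $u_R(j)\le\eta_{m+1}\bar u_R$, as required.
\end{proof}

The admissible bias is governed by the number of rounds observed, and not by the number of players.

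\begin{corollary}
Suppose that the draw is random and each of the first $t$ rounds has bias at most $\min\{1/1000,1/(50t)\}$. Then the numbers of matches that the players win in these rounds are NA, for every $\ell\ge t$.
\end{corollary}

\begin{proof}
The law of $(\min\{S_i,t\})_{i\le n}$ is unchanged if the later rounds are made fair. Theorem~\ref{th:NA} then applies, and increasing functions of single coordinates preserve NA.
\end{proof}

\section{The limits of negative dependence}\label{sec:lim}
In this section all rounds have bias at most $\eps<1/2$. We write $a=1/2-\eps$ and $b=1/2+\eps$, and $\lambda$ now denotes $b/a$.

\subsection{Counterexamples with a random draw}
\begin{proposition}\label{prop:ex}
Let $\ell\ge2$ and $0<\eps<1/2$, and suppose that
\[
{\rm(a)}\quad\eps>\frac1{2(\ell-1)}\qquad\text{or}\qquad{\rm(b)}\quad(1+2\eps)^\ell>1+\frac{(1+2\eps)^2}{2(1-2\eps)} .
\]
Then there is a tournament with $\ell$ rounds, a random draw and bias at most $\eps$ in which
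\begin{equation}\label{eq:pos}
P(S_1\ge1,\,S_2=\ell)>P(S_1\ge1)P(S_2=\ell).
\end{equation}
Its scores are not NQD, and hence neither NOD nor NA.
\end{proposition}

\begin{proof}
Call players $3,\ldots,n$ \textit{ordinary}, and let their matches with each other be fair. Let players 1 and 2 beat any ordinary player with probabilities $p_1$ and $p_2$, respectively, and let 2 beat 1 with probability $p_{21}$.

The opponent of player 2 in round $h+1$ is the winner of a subtree with $2^h$ players. That winner is player 1 with probability $(2p_1)^h/(n-1)$. These events are disjoint, so
\[
P(S_2=\ell)=p_2^\ell\Big[1+\frac{p_{21}-p_2}{p_2(n-1)}\sum_{h=0}^{\ell-1}(2p_1)^h\Big].
\]
Considering whether or not 1 and 2 meet in the first round, we find
\[
z:=P(S_1=0)=\frac{p_{21}+(n-2)(1-p_1)}{n-1},\qquad
P(S_1=0,S_2=\ell)=p_2^\ell\,\frac{p_{21}/p_2+(n-2)(1-p_1)}{n-1}.
\]
Hence
\begin{equation}\label{eq:cond}
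P(S_2=\ell\mid S_1=0)=p_2^\ell\Big[1+\frac{p_{21}(1-p_2)}{p_2(n-1)z}\Big].
\end{equation}
Inequality \eqref{eq:pos} is equivalent to $P(S_2=\ell)>P(S_2=\ell\mid S_1=0)$, that is, to
\begin{equation}\label{eq:crit}
(p_{21}-p_2)\sum_{h=0}^{\ell-1}(2p_1)^h>\frac{p_{21}(1-p_2)}z .
\end{equation}
In case (a) take $p_1=p_{21}=1/2$ and $p_2=a$. Then $z=1/2$, and \eqref{eq:crit} reads $\eps\ell>1/2+\eps$. In case (b) take $p_1=p_{21}=b$ and $p_2=a$. Then the left side of \eqref{eq:crit} is $(2b)^\ell-1$, and the right side is at most $b^2/a$ because $z\ge a$.
\end{proof}

Case (a) gives the upper bound in \eqref{eq:main}, which is trivial for $\ell=2$. Unlike the random-draw example in \cite{MR}, it is transitive. Rank the ordinary players first, then player 1, then player 2. A higher ranked player is never the underdog against a lower ranked one, and does at least as well against every third player.

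Case (b) is cyclic. It shows, for instance, that with 128 players NQD can fail although all winning probabilities lie between $0.46$ and $0.54$.

\subsection{The threshold for pairs of scores}
For $\eps=c/\ell$ with $c>\frac12\log\frac32$, condition (b) of Proposition~\ref{prop:ex} holds for all large $\ell$. The next theorem shows that this example is asymptotically optimal for NQD, and completes the proof of \eqref{eq:sharp}.

\begin{theorem}\label{th:pair}
Let $0<c<\frac12\log\frac32$. For all sufficiently large $\ell$, the scores are NQD in every knockout tournament with $\ell$ rounds, a random draw and bias at most $\eps=c/\ell$.
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $c$. Put
\[
\sigma_r=\lambda^2(\lambda-1)\sum_{h=0}^{r-1}(2b)^h=\frac{\lambda^2}{a}\big((2b)^r-1\big),\qquad 1\le r\le\ell .
\]
Then $\sigma_r=O(r\eps)$ and $\sigma_\ell\to2(e^{2c}-1)<1$. So there is a constant $\sigma<1$ with $\sigma_r\le\sigma$ for all $r\le\ell$ when $\ell$ is large.

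\smallskip
\textit{Step 1: changing one player.} Given the draw, the opponent of player $i$ in round $h+1$ is the winner of a subtree $C_h$ with $2^h$ players. We have $P(S_i\ge t\mid\text{draw})=\prod_{h<t}\pi_h$, where $\pi_h\in[a,b]$ is the probability that $i$ beats that winner. We use two consequences.

First, exchanging two players other than $i$, or two subtrees of equal size not containing $i$, alters at most two factors. So, given $S_i\ge t$ and the position of $i$, the position of any other player $x$ is uniform up to a factor $\lambda^2$. In particular $P(x\in C_h\mid S_i\ge t)\le\lambda^22^h/(n-1)$.

Second, suppose that the profile of a player $x\in C_h$ is changed. Two different players who face the same opponent can be coupled so that both lose with probability at least $a$. A discrepancy thus survives each round with probability at most $b$, and the law of the winner of $C_h$ moves by at most $b^h$ in total variation. (The old and the new $x$ count as different players.) Hence $\pi_h$ is multiplied by at most $1+(\lambda-1)b^h$.

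Summing over $h$, we conclude that in a tournament with $2^r$ players and a random draw,
\begin{equation}\label{eq:sens}
\text{a change of profile of one player }x\ne i\text{ multiplies }P(S_i\ge t)\text{ by at most }1+\frac{\sigma_r}{2^r-1}.
\end{equation}

\smallskip
\textit{Step 2: conditioning on the subtree of player 1.} Let $A=\{S_1\ge k\}$ and $B=\{S_2\ge t\}$, where $1\le k\le t\le\ell$. By relabelling, it suffices to prove $P(A\cap B)\le P(A)P(B)$. We may assume $k<\ell$, since otherwise $A$ and $B$ are disjoint.

Put $K=2^k$, and let $Q$ be the set of players in the subtree of size $K$ that contains player 1. Let $N$ be the event $2\notin Q$, and $\theta=1-P(N)=(K-1)/(n-1)<1/2$. Then $A\cap B\subseteq N$. By Step 1, both $P(N^c\mid A)$ and $P(N^c\mid B)$ are at least $\theta/\lambda^2$, so
\begin{equation}\label{eq:marg}
P(A\mid N)P(B\mid N)\le(1+O(\eps\theta))P(A)P(B).
\end{equation}

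On $N$ put $\alpha=P(A\mid Q)$ and $\beta=P(B\mid Q)$. Given $Q$, the winner of $Q$ is independent of the first $k$ rounds outside $Q$. After these rounds there remains a tournament with $n/K$ players and a random draw. So \eqref{eq:sens} gives
\[
P(B\mid A,Q)\le(1+\delta)P(B\mid A^c,Q),\qquad\delta=\frac{\sigma K}{n-K},
\]
and therefore $P(B\mid A,Q)\le(1+(1-\alpha)\delta)\beta$. As $\alpha\ge a^k$, we have
\[
(1-\alpha)K\le K-1+2k\eps\le(1+2\eps)(K-1).
\]
Thus $(1-\alpha)\delta\le(1+2\eps)\sigma\theta/(1-\theta)$, and
\begin{equation}\label{eq:joint}
P(A\cap B)\le\big(1-\theta+(1+2\eps)\sigma\theta\big)\,E[\alpha\beta\mid N].
\end{equation}

\smallskip
\textit{Step 3: $\alpha$ and $\beta$ are almost uncorrelated.} Given $N$, the set $Q\setminus\{1\}$ is a uniform sample of size $K-1$ from $\{3,\ldots,n\}$. By \eqref{eq:sens}, replacing one of its members changes $\alpha$ by at most $b^k\sigma_k/(K-1)$. If the members are revealed one at a time, the martingale differences of $\alpha$ obey the same bound. Also $b^k\le\lambda^k\alpha=O(\alpha)$. So the conditional standard deviation of $\alpha$ is at most
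\[
b^k\sigma_k/\sqrt{K-1}=O(\eps)\,P(A\mid N).
\]

For $\beta$, exchanging a member of $Q\setminus\{1\}$ with a player outside $Q\cup\{2\}$ amounts to keeping $Q$ and changing two profiles. Let $C_h$ now refer to player 2. For every $x\ne2$,
\[
P(x\in C_h\mid B,Q)\le\frac{\lambda^22^h}{n-K-1}\le\frac{4\lambda^22^h}n .
\]
For $x\notin Q$ this follows by exchanging $x$ with the other players outside $Q\cup\{2\}$. For $x\in Q$ it follows by exchanging the subtree of $Q$ with the other subtrees of size $K$ that avoid player 2. As in Step 1, each change of profile multiplies $\beta$ by at most $1+4/n$. Hence $\max\beta/\min\beta\le(1+4/n)^{2(K-1)}=1+O(\theta)$, and the conditional standard deviation of $\beta$ is $O(\theta)P(B\mid N)$.

By the Cauchy--Schwarz inequality, $E[\alpha\beta\mid N]\le(1+O(\eps\theta))P(A\mid N)P(B\mid N)$. Together with \eqref{eq:marg} and \eqref{eq:joint} this yields
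\[
P(A\cap B)\le\big(1-(1-\sigma)\theta+O(\eps\theta)\big)P(A)P(B).
\]
For large $\ell$ the factor in parentheses is less than 1, uniformly in $k$ and $t$.
\end{proof}

\subsection{Non-random draws and negative regression}
Finally, the two results of \cite{SZH} quoted in Section~\ref{sec:int} tolerate no bias at all.

\begin{proposition}\label{prop:zero}
Let $\ell\ge2$ and $0<\eps<1/2$. Suppose that player 2 beats player 1 with probability $1/2+\eps$, and that all other matches are fair.
\begin{itemize}
\item[\rm(a)] For a non-random draw in which these two players would meet in round 2, $\bS$ is not NQD.
\item[\rm(b)] For a random draw, $P(S_2=\ell\mid S_1=\ell-1)>P(S_2=\ell\mid S_1=0)$, so negative regression fails.
\end{itemize}
\end{proposition}

\begin{proof}
In (a), $P(S_1\ge1,S_2\ge2)=(1+2\eps)/8$, whereas $P(S_1\ge1)P(S_2\ge2)=(1+\eps)/8$.

In (b), we use \eqref{eq:cond} with $p_1=p_2=1/2$, $p_{21}=b$ and $z\ge1/2$ to get
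\[
P(S_2=\ell\mid S_1=0)\le\frac{1+2\eps/n}{n-1}.
\]
As in the proof of Proposition~\ref{prop:ex}, $P(S_1\ge k)=2^{-k}\big(1-2\eps k/(n-1)\big)$, whence $P(S_1=\ell-1)\le1/n$. The two players are in opposite halves of the draw with probability $n/(2(n-1))$, and then each reaches the final with probability $2/n$, independently. So $P(S_1=\ell-1,S_2=\ell)=(1+2\eps)/(n(n-1))$, and
\[
P(S_2=\ell\mid S_1=\ell-1)\ge\frac{1+2\eps}{n-1}.\qedhere
\]
\end{proof}

Two questions remain open. We do not know whether $\ell\,\eps_{\rm NA}(\ell)$ also tends to $\frac12\log\frac32$; by \eqref{eq:main} and \eqref{eq:sharp}, its limit points lie between $0.02$ and $0.203$. Also, Theorem~\ref{th:NA} covers the Bradley--Terry model $p_{ij}=v_i/(v_i+v_j)$ with nearly equal strengths $v_i$, but the examples of Proposition~\ref{prop:ex} are not of this form. That model may tolerate a bias of larger order than $1/\log n$.

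\end{document}
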